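\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\circledast}
\newcommand{\cc}{\boxtimes}
\newcommand{\cl}{\operatorname{cl}}

\title{LDPC codes on channels with memory: reaching the uniform-input information rate, and the price of random interleaving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that uncoupled irregular low-density parity-check (LDPC) coset codes reach the uniform-input information rate of every stationary ergodic binary-input channel under joint sum-product detection and decoding. For the Gilbert--Elliott channel this rate is the Shannon capacity. The degree distributions are explicit, with degrees $\exp(O(\eps^{-1}\ln\eps^{-1}))$ at gap $\eps$. We then ask for one code that serves all finite-state Markov channels of information rate at least $I$. For linear codes with a uniformly random interleaver and a turbo receiver, the supremum of such rates is exactly $I+(1-I)\ln(1-I)$, and LDPC codes approach it. If the bits are instead sent in order of their degrees, one LDPC ensemble serves all these channels at any rate below $I$. Throughout, the receiver knows the channel law and the criterion is the bit error probability.
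\end{abstract}

\section{Introduction}

On wireless links and in storage devices, errors tend to arrive in bursts. The usual model is a finite-state Markov channel (FSMC), in which a hidden Markov chain sets the noise level at each instant. The simplest example is the Gilbert--Elliott channel (GEC) \cite{Gilbert,Elliott}. A receiver that tracks the hidden state can support a higher rate than one that averages over it \cite{Mushkin}.

With an LDPC code, state estimation and decoding can be done together by the sum-product algorithm. Density evolution (DE) for this joint decoder was developed for intersymbol interference in \cite{Kavcic} and for the GEC in \cite{Eckford}. Neri and Skantzos \cite{NS} described the system as a spin model on a `small-world' graph, in which a random Tanner graph is laid over the chain of channel states. They derived the equations for asymmetric FSMCs and found numerically that memory raises the thresholds of regular codes. Behind these studies lies a design question: can the degrees be chosen so that the joint decoder reaches the information-theoretic limit?

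Pfister and Siegel \cite{PS} showed that they can for a class of channels with erasure noise. For channels with memory that make errors, such as the GEC, the results we know of use other codes or decoders. They include multistage decoding of many separate codes \cite{Soriaga,Li}, polar codes \cite{ST}, and Reed--Muller codes under optimal decoding \cite{RM}. For spatially coupled codes there is numerical evidence \cite{KK,Nguyen}, and Kasai \cite{Kasai} has a proof for MacKay--Neal codes on one family of Markov noise. Even on memoryless symmetric channels, uncoupled ensembles were shown to reach capacity only recently, by Mergen \cite{Mergen}. Kudekar and Urbanke \cite{KU} then studied how large the degrees must be. These codes do not solve the problem with memory. A code near capacity on a memoryless channel gives almost no extrinsic information below its threshold \cite{Peleg}, so it cannot help the detector find the state.

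In this letter we answer the design question for all stationary ergodic binary-input channels, using coset codes and the bit error criterion. With the usual random interleaver, an explicit ensemble matched to the channel approaches the information rate $I$ for uniform inputs (Theorem~\ref{th:int}). If the bits are sent in order of degree, the ensemble need only depend on $I$ (Theorem~\ref{th:sort}). The order matters: with a random interleaver and a turbo receiver, the best rate that a linear code can guarantee on all FSMCs of information rate at least $I$ is $I+(1-I)\ln(1-I)$ (Theorem~\ref{th:price}).

We build on three earlier ideas. The first is the area property of extrinsic information curves \cite{AKtB,PS}. The second is to release the bits to the detector in stages \cite{Soriaga,Li}. The third is to spread the degrees over many logarithmic scales \cite{Mergen,KU}. On memoryless channels Theorems~\ref{th:int} and~\ref{th:sort} reduce to Mergen's result, and we claim nothing new there. The main new step in the construction is to make the stages arise by themselves inside one unstructured ensemble, with the right density of checks active at each stage.

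\section{Definitions}

Entropies are in bits, and $h_2$ is the binary entropy function.

\paragraph{Channels.}
A \emph{channel} is a stationary ergodic process $(\sigma_i,y_i)_{i\in\mathbb Z}$ whose inputs $\sigma_i\in\{-1,1\}$ are independent and uniform. The outputs may be discrete or continuous. A word of length $M$ is transmitted according to the conditional law of $y_1^M$ given $\sigma_1^M$. The \emph{information rate} is
\[
I=1-\lim_{M\to\infty}\frac1M H(\sigma_1^M\mid y_1^M).
\]
In an FSMC, $y_i$ takes finitely many values and is drawn from $P(y_i|\sigma_i,s_i)$. Here $(s_i)$ is a stationary irreducible finite Markov chain, independent of the input. The GEC has two states, each a binary symmetric channel (BSC), and for it $I$ is the Shannon capacity \cite{Mushkin}. The asymmetric channels of \cite{NS} are FSMCs too. The general definition also covers intersymbol interference with Gaussian noise.

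Let $S_p\subset\mathbb Z\setminus\{0\}$ contain each site independently with probability $p$. The \emph{detector curve} is the nonincreasing function
\[
u(p)=H\big(\sigma_0\mid y,\ S_p,\ (\sigma_i)_{i\in S_p}\big),\qquad 0\le p\le1 .
\]
In particular $u(0)$ is the uncertainty of a bit when the detector has no help from the code.

\paragraph{Codes.}
An \emph{ensemble} is given by the fractions $\lambda_d$ and $\rho_k$ of edges attached to bits of degree $d$ and to checks of degree $k$. Both have finite support. As in \cite{KU}, checks of degree one are allowed. Node counts are rounded to integers and the sockets are matched uniformly at random. The fraction of bits of degree $d$ and the design rate are
\[
\pi_d=\frac{\lambda_d/d}{\sum_{d'}\lambda_{d'}/d'},\qquad
R=1-\frac{\sum_k\rho_k/k}{\sum_d\lambda_d/d}.
\]
We use coset codes, as in \cite{Kavcic}: the codeword is multiplied by a uniformly random word known to the receiver. Equivalently, $\sigma_1^M$ is uniform and the receiver knows its syndrome.

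The bits can be laid along the channel in two ways. In the \emph{interleaved} ensemble their order is uniformly random. In the \emph{sorted} ensemble they are sent in order of increasing degree. For regular codes the two coincide.

\paragraph{Decoder.}
All messages are initially uninformative. In each iteration the detector computes the conditional law of every bit given the outputs within distance $r$. As independent priors it uses the check messages received by the \emph{other} bits of that window. The usual sum-product updates at bits and checks follow. Ties in the final decisions are broken by fair coins.

Let $P_{\rm b}(M,r,t)$ be the bit error probability after $t$ iterations, averaged over the ensemble. The ensemble \emph{decodes} on the channel if
\[
\lim_{t\to\infty}\limsup_{r\to\infty}\limsup_{M\to\infty}P_{\rm b}(M,r,t)=0 .
\]
Any target error probability is then met with fixed $r$ and $t$, so with a number of updates linear in $M$.

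\section{Density Evolution Equations}

A message about a uniform bit is described by the law of its reliability $\theta=|\E[\sigma\mid\text{observation}]|$. We identify this law with a memoryless symmetric channel. In a mixture of such channels the receiver is told which one was used. Write $\mathsf 0$ for the useless channel and $\mathsf 1$ for the perfect one, and put $x^{[p]}=p\,x+(1-p)\mathsf 0$.

Let $\vc$ and $\cc$ denote the operations at bit and check nodes. Both preserve the order of degradation. Let $H(a)$ be the entropy of the bit given the message, and let $m_j(a)=\E_a\theta^{2j}$. The weights $\gamma_j=1/(2j(2j-1)\ln2)$, $j\ge1$, sum to one. We use the following standard facts \cite[Ch.~4]{MCT}:
\begin{gather}
H(a)=\sum_j\gamma_j\big(1-m_j(a)\big),\qquad m_j(a\cc b)=m_j(a)m_j(b),\label{eq:mom}\\
H(a)-H(a\vc b)=\sum_j\gamma_j\big(1-m_j(a)\big)m_j(b),\label{eq:dual}\\
H(b^{\vc d})\le\big(1-m_1(b)\big)^{d/2}.\label{eq:bhat}
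\end{gather}
Equation \eqref{eq:dual} is the duality rule $H(a\vc b)+H(a\cc b)=H(a)+H(b)$, and \eqref{eq:bhat} is the Bhattacharyya bound.

Now give the receiver independent side observations $Z_i$ of the inputs through a symmetric channel $z$. Define $\Gamma(z)$ as the law of $|\E[\sigma_0\mid y,(Z_i)_{i\ne0}]|$. The map $\Gamma$ preserves degradation, and $u(p)=H(\Gamma(\mathsf 1^{[p]}))$. For an FSMC it is the result of the left and right recursions along the chain in \cite{NS}.

Let $a_t$ and $b_t$ be the laws of the bit-to-check and check-to-bit messages. Starting from $b_0=\mathsf 0$, the DE equations are
\begin{align}
a_t&=\Gamma(z_t)\vc\sum_d\lambda_d\,b_t^{\vc(d-1)},\quad z_t=\sum_d\pi_d\,b_t^{\vc d}&&\text{(interleaved)},\label{eq:int}\\
a_t&=\sum_d\lambda_d\,\Gamma(b_t^{\vc d})\vc b_t^{\vc(d-1)}&&\text{(sorted)},\label{eq:sort}\\
b_{t+1}&=\sum_k\rho_k\,a_t^{\cc(k-1)}&&\text{(both)}.\label{eq:chk}
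\end{align}

They follow from the usual tree argument \cite{Kavcic,Eckford}. For fixed $r$ and $t$, a message depends on a bounded number of windows. As $M\to\infty$, with probability tending to one these are disjoint and joined without cycles. Their centres are independent of $(\sigma,y)$. They are asymptotically independent and uniform, either on the whole chain or, in the sorted case, on the stretch occupied by their degree. By the ergodic theorem the contents of the windows become independent samples of the channel. A window enters only through the conditional law of its inputs, a finite vector on which the messages depend continuously almost surely. In the limit the messages are therefore conditional means on a tree, and the random syndrome makes the check messages symmetric. This gives \eqref{eq:int}--\eqref{eq:chk} with the windowed map $\Gamma_r$ in place of $\Gamma$.

It remains to let $r\to\infty$. Each $\Gamma_{r_0}$ is weakly continuous by Bayes' formula, and $\Gamma_{r_0}(z)\to\Gamma(z)$ by martingale convergence. Suppose that $z^{(r)}$ improves to $z$. For $r\ge r_0$ the law $\Gamma_r(z^{(r)})$ lies between $\Gamma_{r_0}(z^{(r)})$ and $\Gamma(z)$, so it converges to $\Gamma(z)$. Induction on $t$ gives the equations as written.

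The laws $a_t$ and $b_t$ improve with $t$, so their moments converge. Put
\begin{equation}
v=1-\lim_t m_1(a_t),\qquad w=\lim_t m_1(b_t)=\sum_k\rho_k(1-v)^{k-1}.\label{eq:vw}
\end{equation}
If $v=0$, then $w=1$ and the ensemble decodes.

We control the detector through the entropy of the chain with side observations,
\[
\psi(z)=\lim_{M\to\infty}\frac1M H(\sigma_1^M\mid y_1^M,Z_1^M).
\]
The limit exists by subadditivity. Clearly $\psi(\mathsf 0)=1-I$ and $0\le\psi(z)\le\min\{1-I,H(z)\}$. A case of the next inequality appears in \cite[Lemma~3.1]{Kasai}.

\begin{lemma}\label{le:chain}
If $z$ is degraded with respect to $z'$, then
\[
H(\Gamma(z')\vc z)-H(\Gamma(z')\vc z')\ \le\ \psi(z)-\psi(z')\ \le\ H(\Gamma(z)\vc z)-H(\Gamma(z)\vc z').
\]
\end{lemma}

\begin{proof}
Generate each $Z_i$ by degrading $Z_i'$. By the chain rule,
\[
H(\sigma_1^M\mid y_1^M,Z_1^M)-H(\sigma_1^M\mid y_1^M,{Z'}_1^M)=\sum_{i=1}^M I(\sigma_i;Z_i'\mid Z_i,G_i),
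\]
where $G_i$ consists of $y_1^M$, the other $Z_j$ in the word, and $Z_1',\dots,Z'_{i-1}$. Let $G$ be any collection of outputs and of side observations at sites other than $i$. Then $Z_i'$ is independent of $G$ given $(\sigma_i,Z_i)$, so
\[
I(\sigma_i;Z_i'\mid Z_i,G)=I(\sigma_i;Z_i'\mid Z_i)-I(G;Z_i'\mid Z_i).
\]
This decreases as $G$ grows. Enlarging $G_i$ to all outputs and all side observations at other sites gives the left inequality. For all but $2r$ values of $i$, we can instead reduce $G_i$ to the outputs and the other $Z_j$ within distance $r$. Letting $M\to\infty$ and then $r\to\infty$ gives the right inequality.
\end{proof}

Part (a) of the next lemma is the known area property. Part (b) is needed because the decoder supplies priors that are nearly perfect, whereas $u$ refers to perfect ones. The bound does not depend on the length of the memory.

\begin{lemma}\label{le:area}
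(a) $\int_0^1u(p)\,dp=1-I$.

(b) For every symmetric channel $x$ and all $0\le p<q\le1$,
\[
H\big(\Gamma(x^{[q]})\big)\le u(p)+\frac{H(x)}{q-p}.
\]
\end{lemma}

\begin{proof}
For any $c$ we have $H(c\vc x^{[p]})-H(c\vc x^{[q]})=(q-p)(H(c)-H(c\vc x))$, and $0\le H(c\vc x)\le H(x)$. So Lemma~\ref{le:chain} gives
\begin{equation}
(q-p)\big[H(\Gamma(x^{[q]}))-H(x)\big]\le\psi(x^{[p]})-\psi(x^{[q]})\le(q-p)H(\Gamma(x^{[p]})).\label{eq:thin}
\end{equation}
For $x=\mathsf 1$ the outer terms are $(q-p)u(q)$ and $(q-p)u(p)$. Summing over finer and finer partitions of $[0,1]$ proves (a).

Lemma~\ref{le:chain}, applied to $x^{[p]}$ and $\mathsf 1^{[p]}$, also gives $0\le\psi(x^{[p]})-\psi(\mathsf 1^{[p]})\le pH(x)$ for every $p$. Hence
\[
\psi(x^{[p]})-\psi(x^{[q]})\le pH(x)+\psi(\mathsf 1^{[p]})-\psi(\mathsf 1^{[q]})\le pH(x)+(q-p)u(p).
\]
Together with the left side of \eqref{eq:thin}, this proves (b).
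\end{proof}

The last lemma evaluates the information carried by one edge from each of its two ends.

\begin{lemma}\label{le:edge}
Let $\lambda_d=1/J$ for $d_0<d\le D$, where $J=D-d_0$, and let $\rho_1\ge\rho_2\ge\cdots$. Then $Jvw\le(1-w)^{d_0/2}$. Moreover,
\[
Jvw\le\lim_tH(\Gamma(z_t))\quad\text{(interleaved)},\qquad Jvw\le1-I\quad\text{(sorted)}.
\]
\end{lemma}

\begin{proof}
Put $Q_t=H(a_t)-H(a_t\vc b_t)$ and $v_j=1-\lim_tm_j(a_t)$, so that $v_j\ge v$. By \eqref{eq:mom}, \eqref{eq:dual} and \eqref{eq:chk}, $Q_t$ converges to $\sum_j\gamma_jg(v_j)$, where
\[
g(\xi)=\sum_k\rho_k\,\xi(1-\xi)^{k-1}=\sum_k(\rho_k-\rho_{k+1})\big(1-(1-\xi)^k\big).
\]
This function is nondecreasing on $[0,1]$. Therefore $\lim_tQ_t\ge g(v)=vw$.

At the bit end the sum over degrees telescopes. In the interleaved case, with $c=\Gamma(z_t)$,
\[
JQ_t=\sum_{d_0<d\le D}\big[H(c\vc b_t^{\vc(d-1)})-H(c\vc b_t^{\vc d})\big]\le H(c\vc b_t^{\vc d_0})\le\min\{H(c),H(b_t^{\vc d_0})\}.
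\]
In the sorted case, $c$ is replaced by $\Gamma(b_t^{\vc d})$ in the term of degree $d$. The left inequality of Lemma~\ref{le:chain} then gives
\[
JQ_t\le\sum_{d_0<d\le D}\big[\psi(b_t^{\vc(d-1)})-\psi(b_t^{\vc d})\big]\le\psi(b_t^{\vc d_0})\le\min\{1-I,H(b_t^{\vc d_0})\}.
\]
Now apply \eqref{eq:bhat} and let $t\to\infty$.
\end{proof}

\section{Results}

\paragraph{The ensembles.}
Let $U:[0,1]\to[0,1]$ be nonincreasing. Extend it by $U(p)=1$ for $p<0$ and $U(p)=U(1)$ for $p>1$. Let $1/\eps\ge4$ be an integer, and set
\[
d_0=\eps^{-4},\qquad D=\eps^{-5-6/\eps},\qquad J=D-d_0,\qquad\Lambda=\sum_{d_0<d\le D}\frac1d,
\]
\[
f(k)=U\Big(\frac{\ln k}{\Lambda}-2\eps\Big)+3\eps\qquad(k\ge1).
\]
Let $K$ be the least integer with $f(1)+\dots+f(K)\ge J$. The ensemble $\mathcal E(U,\eps)$ has
\[
\lambda_d=\frac1J\quad(d_0<d\le D),\qquad\rho_k=\frac{f(k)}J\quad(1\le k<K),
\]
and $\rho_K$ takes the remaining mass.

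The design anticipates that bits are decoded in order of decreasing degree. When a fraction $p$ of them is known, the checks that matter have degree near $e^{\Lambda p}$. There we place just enough checks to remove an uncertainty $U(p)$ per bit.

\begin{theorem}\label{th:int}
The ensemble $\mathcal E(U,\eps)$ has degrees at most $\eps^{-6-6/\eps}$ and design rate
\[
R\ge1-\int_0^1U(p)\,dp-6\eps .
\]
When interleaved, it decodes on every channel whose detector curve satisfies $u\le U$. In particular, on any given channel the interleaved ensemble $\mathcal E(u,\eps)$ decodes and has $R\ge I-6\eps$.
\end{theorem}

\begin{theorem}\label{th:sort}
Let $0<I_0<1$ and let $U=1-I_0$ on $[0,1]$. The sorted ensemble $\mathcal E(U,\eps)$ has design rate at least $I_0-6\eps$ and decodes on every channel with $I\ge I_0$.
\end{theorem}

\begin{proof}[Proof of both theorems]
\emph{Rate.} Put $\ell=\ln(1/\eps)$. Since $d_0+1\le\eps^{-5}$,
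\[
\Lambda\ge\ln\frac{D+1}{d_0+1}\ge\ln D-5\ell=\frac{6\ell}\eps .
\]
Since $f\ge3\eps$, we have $K-1<J/(3\eps)$ and $K\le D/\eps$. This proves the degree bound, and it gives $\ln K\le\Lambda+6\ell\le(1+\eps)\Lambda$. The function $f$ is nonincreasing and at most $2$, so
\[
1-R\le\frac1\Lambda\sum_{k\le K}\frac{f(k)}k\le\frac2\Lambda+\int_0^{1+\eps}\big(U(p-2\eps)+3\eps\big)\,dp\le\int_0^1U+6\eps .
\]
The last step uses $2/\Lambda\le\eps/4$ and $3\eps(1+\eps)\le15\eps/4$. For $U=u$, Lemma~\ref{le:area}(a) turns this into $R\ge I-6\eps$.

The weights $\rho_k$ are nonincreasing, so Lemma~\ref{le:edge} applies. We suppose that $v>0$ and derive a contradiction.

\emph{Step 1: decoding cannot stop late.} By \eqref{eq:vw}, $1-w\le(K-1)v\le Jv/\eps$. If $w\ge\eps^2$, Lemma~\ref{le:edge} gives
\[
Jv\eps^2\le(1-w)^{d_0/2}\le\frac{Jv}\eps\exp\big(-\eps^2(d_0/2-1)\big).
\]
This says $\eps^3\le\exp(\eps^2-\eps^{-2}/2)$, which is false for $\eps\le1/4$. Hence $w<\eps^2$.

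\emph{Step 2: the information supplied by the checks.} Both $\rho_k$ and $(1-v)^{k-1}$ are nonincreasing in $k$. Chebyshev's sum inequality gives
\[
w\ge\frac{1-(1-v)^K}{Kv}\ge\frac1{1+Kv}.
\]
Thus $Kv>\eps^{-2}-1>2/\eps$. Define
\[
k_*=\Big\lceil\frac1{\eps v}\Big\rceil,\qquad p_*=\frac{\ln k_*}\Lambda .
\]
Then $k_*\le2/(\eps v)<K$. Keeping only the terms $k\le k_*$ in \eqref{eq:vw}, we find
\begin{equation}
Jvw\ge f(k_*)\big(1-(1-v)^{k_*}\big)\ge f(k_*)-2e^{-1/\eps}>U(p_*-2\eps)+2\eps.\label{eq:supply}
\end{equation}
In the setting of Theorem~\ref{th:sort} the right side exceeds $1-I$. This contradicts Lemma~\ref{le:edge} and proves that theorem.

\emph{Step 3: the uncertainty left by the detector.} Consider now the interleaved ensemble. By \eqref{eq:supply}, $w\ge2\eps/(Dv)$. Let $d_*=\lceil1/(\eps^2w)\rceil$. Step 1 gives $d_*\ge d_0$, and
\[
d_*+1\le\frac2{\eps^2w}\le\frac{Dv}{\eps^3}.
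\]
Let $q$ be the fraction of bits with degree above $d_*$. Since $\pi_d=1/(d\Lambda)$ and $1/v\ge\eps^2k_*$,
\begin{equation}
q\ge\frac1\Lambda\ln\frac{D+1}{d_*+1}\ge\frac1\Lambda\ln\frac{\eps^3}v\ge p_*-\frac{5\ell}\Lambda\ge p_*-\eps.\label{eq:front}
\end{equation}
The first inequality also holds when $d_*\ge D$, because its right side is then nonpositive.

For $d>d_*$ we have $(1-w)^{d/2}\le\exp(-\eps^{-2}/2)<\eps^2$. By \eqref{eq:bhat}, $H(b_t^{\vc d})\le\eps^2$ for these $d$ and all large $t$. Suppose $q\ge\eps$. Discarding the priors of all other bits degrades $z_t$ to a law $x^{[q]}$ with $H(x)\le\eps^2$. Lemma~\ref{le:area}(b) with $p=q-\eps$ gives
\[
H(\Gamma(z_t))\le U(q-\eps)+\eps .
\]
If $q<\eps$ this holds trivially, since $U(q-\eps)=1$. Lemma~\ref{le:edge} and \eqref{eq:front} now give $Jvw\le U(p_*-2\eps)+\eps$, contradicting \eqref{eq:supply}. Hence $v=0$.
\end{proof}

The degrees are very large, and in this generality they must be. By \cite[Theorem~4]{KU}, an ensemble that decodes at gap $\Delta$ on both an erasure channel and a BSC of equal capacity has mean check degree at least $\exp(\Omega(1/\Delta))$. So in Theorem~\ref{th:sort}, and in Theorem~\ref{th:int} with constant $U\in(0,1)$, the exponent is optimal up to a factor of order $\ln(1/\eps)$.

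On an asymmetric channel the uniform input need not be optimal. Gallager's mapping \cite{Gallager} removes the remaining gap.

\begin{corollary}
On an FSMC with an aperiodic state chain, every rate below the Shannon capacity is reached by an interleaved LDPC coset ensemble followed by a fixed look-up table. The detector treats the table as part of the channel.
\end{corollary}

\begin{proof}
The channel is indecomposable, so its capacity is $\lim_nn^{-1}\max I(x_1^n;y_1^n)$, the maximum being over input laws \cite{Gallager}. Choose $n$ and an input law with dyadic probabilities for which $I_n=I(x_1^n;y_1^n)$ exceeds $n$ times the desired rate. This law is the image of $B$ uniform bits under some table. Apply the table to successive groups of $B$ code bits. Attach each block of $n$ outputs to the last bit of its group, and reveal the grouping.

With a uniformly random offset this is a stationary channel for the code bits. It is ergodic because the $n$-step state chain is irreducible. Different groups are independent, so its information rate is at least $I_n/B$. Theorem~\ref{th:int} gives a rate of at least $(I_n-6\eps B)/n$ per use of the FSMC. Take $\eps$ small.
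\end{proof}

\paragraph{The price of random interleaving.}
Theorem~\ref{th:int} uses the whole detector curve, while Theorem~\ref{th:sort} uses only its area. We now show that the difference is unavoidable, even outside the class of LDPC codes.

Consider any binary linear code, or a random coset of it, sent through a uniformly random interleaver known to the receiver. A \emph{turbo receiver} starts from uninformative messages and alternates between two units for any number of rounds. The detector computes bitwise conditional laws from the output, or from windows of it, using the decoder's messages as independent priors. The decoder computes exact bitwise conditional laws under the code constraints, using the detector's messages in the same way. It may instead perform sum-product updates on a Tanner graph. The units exchange extrinsic messages. The decoder of Section 2 is one such receiver.

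\begin{theorem}\label{th:price}
Let $0<h\le h_0\le1$, and let $\mathcal K$ be the class of FSMCs with $I\ge1-h$ and $u(0)\le h_0$. Put
\[
R_*=1-h-h\ln(h_0/h).
\]
(a) For every $R<R_*$, one interleaved LDPC ensemble of design rate at least $R$ decodes on all channels in $\mathcal K$.

(b) For every $R>R_*$ there are $c>0$ and finitely many channels in $\mathcal K$ with the following property. Every sufficiently long binary linear code of rate at least $R$ has, on one of these channels, bit error probability at least $c$ under every turbo receiver. The probability is averaged over the interleaver.
\end{theorem}

For $h_0=1$ only the information rate is constrained. The limit is then $I+(1-I)\ln(1-I)$, where $I=1-h$. Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Lower bound on the information rate & 0.25 & 0.50 & 0.75 & 0.90\\
\hline
Random interleaver, best linear code & 0.034 & 0.153 & 0.403 & 0.670\\
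LDPC code sorted by degree & 0.250 & 0.500 & 0.750 & 0.900\\
\hline
\end{tabular}
\caption{Supremum of the rates at which one ensemble serves all FSMCs with the given information rate or more, under a turbo receiver.}\label{tab}
\end{table}

\begin{proof}
(a) The curve $u$ is nonincreasing and has integral at most $h$. Hence $u(p)\le U(p):=\min\{h_0,h/p\}$. Since $\int_0^1U=1-R_*$, Theorem~\ref{th:int} applies.

(b) \emph{Step 1: a weak point of the code.} Let the code have length $M$. For a set $S$ of code bits, let $\cl(S)$ be the set of bits determined by those in $S$. List the bits in a uniformly random order $i_1,\dots,i_M$. Call $i_s$ \emph{new} if it lies outside $\cl(i_1,\dots,i_{s-1})$. The number of new bits is the dimension of the code. If $N_j$ is the expected number of bits outside $\cl(i_1,\dots,i_{M-j})$, then
\[
RM\le\sum_{j=1}^M\frac{N_j}j,\qquad N_j\le j .
\]
Suppose that $N_j\le(j-hM)_++5\eta M$ for all $j\le(h_0-5\eta)M$. Then
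\begin{align*}
R&\le\int_h^{h_0}\Big(1-\frac h\xi\Big)d\xi+\int_0^1\min\Big\{1,\frac{5\eta}\xi\Big\}d\xi+1-h_0+5\eta+o(1)\\
&=R_*+5\eta\Big(2+\ln\frac1{5\eta}\Big)+o(1).
\end{align*}
Fix $\eta<h_0/5$, with $1/\eta$ an integer, so small that this fails for large $M$. Then there is $j=\xi M$ with $\xi\le h_0-5\eta$ and $N_j/M>(\xi-h)_++5\eta$.

Let $\beta$ be the multiple of $\eta$ in $[\xi+\eta,\xi+2\eta)$. Let $\kappa$ be the largest multiple of $\eta$ not exceeding $\min\{\beta,h\}$. Then $\beta\le h_0$ and $\beta-\kappa\le(\xi-h)_++3\eta$, so $N_j/M>\beta-\kappa+2\eta$. As $N_j/M<\beta$, this implies $\kappa>2\eta$. It also implies that, with probability at least $\eta$,
\begin{equation}
F:=\cl(i_1,\dots,i_{M-j})\quad\text{misses at least }(\beta-\kappa+\eta)M\text{ bits}.\label{eq:F}
\end{equation}

\emph{Step 2: the channel.} Let $L$ be a large multiple of $1/\eta$, depending only on $\eta$. Put $n=\beta L$, $k=\kappa L$ and $\nu=\lceil\sqrt{2L}\,\rceil$. The \emph{nullity} of a set of columns is its size minus its rank.

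There is a binary $k\times n$ matrix in which every set of at most $k$ columns has nullity below $\nu$. Indeed, a violation requires $\nu$ columns to lie in the span of at most $k-\nu$ others. There are at most $3^n$ choices of these two sets. For a uniformly random matrix each choice has probability at most $2^{-\nu^2}\le4^{-n}$.

Divide time into blocks of length $L$. In each block, $L-n$ positions are noiseless. On the other $n$ positions the error pattern is a uniformly random vector from the row space of the matrix, drawn independently for each block. The output also reveals the position within the block. This is an FSMC whose state is that position together with the current error pattern. It has $1-I\le\kappa\le h$ and $u(0)\le\beta\le h_0$, so it belongs to $\mathcal K$. Only finitely many pairs $(\beta,\kappa)$ can occur.

On this channel, if all priors are either correct certainties or uninformative, each unit computes marginals of a uniform law on an affine space. By induction every message is of one of these two kinds. The decoder can learn only bits in the closure of the known bits. The detector can learn a noisy position only if its column lies in the span of the known columns of its block. It therefore suffices to find a set that contains the noiseless positions, is closed under both deductions, and misses many bits.

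\emph{Step 3: exposing the interleaver.} Condition on the block boundaries. The number $A$ of noiseless positions is within $L$ of $(1-\beta)M$. Put $i_1,\dots,i_A$ in these positions. List the noisy positions in a second, independent, uniformly random order. Then repeat the following moves, giving priority to the first and resolving choices by least index.
\begin{itemize}
\item[(C)] If an unplaced bit lies in the closure of the placed bits, put it in the first vacant position of the second list.
\item[(D)] If the column of a vacant position lies in the span of the occupied columns of its block, fill it with the first unplaced bit of the first list.
\end{itemize}
When neither move applies, the set of placed bits is closed under both deductions. Complete the interleaver uniformly at random.

Permuting the unplaced bits within the first list, or the vacant positions within the second, changes no earlier move. So each move chooses a conditionally uniform partner, and the resulting interleaver is uniform. Before each (D) move, the placed bits form the closure of an initial segment of the first list. The (D) moves therefore use precisely the successive new bits after $i_A$.

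\emph{Step 4: the moves run out.} There are at least $\eta M-L$ indices $s$ with $A<s\le M-j$. As long as the closure of its predecessors misses at least $\eta M$ bits, $i_s$ is new with conditional probability at least $\eta$. Put $T=\lfloor\eta^2M/2\rfloor$. By Azuma's inequality, with probability at least $\eta-o(1)$ the event \eqref{eq:F} holds and at least $T$ of these bits are new.

On this event all placed bits lie in $F$, up to and including the $T$-th (D) move if there is one. During that time at most $|F|-A\le(\kappa-\eta)M+L$ noisy positions are occupied. Hence every position filled by a (C) move belongs to the set $P$ of the first $\lfloor(\kappa-\eta)M\rfloor+L$ entries of the second list.

Call a complete block \emph{heavy} if more than $k-\nu$ of its positions lie in $P$. The number of its positions in $P$ is hypergeometric, with mean $k-\eta L+o(1)$ and variance at most $L/4$. Take $L$ so large that $\nu\le\eta L/3$. For large $M$, Chebyshev's inequality shows that a block is heavy with probability at most $1/(\eta^2L)$. By Markov's inequality, with probability at least $1-\eta/2$ the fraction of heavy blocks is at most $2/(\eta^3L)$.

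Each (D) move raises the nullity of the occupied columns in its block by one. In a complete block that is not heavy, a $\nu$-th such move would produce at most $k$ columns of nullity at least $\nu$, which is impossible. So the number of (D) moves in the period considered is at most
\[
\Big(\frac\nu L+\frac2{\eta^3L}\Big)M+2L,
\]
where $2L$ accounts for the incomplete blocks at the ends. For large $L$, and then large $M$, this is less than $T$.

Thus, with probability at least $\eta/2-o(1)$, the moves stop while all placed bits lie in $F$. At least $\eta M$ bits then never receive an informative message, and each is guessed wrongly with probability $1/2$. This proves (b) with $c=\eta^2/5$.
\end{proof}

The channels in this proof have many states. A strict loss already occurs with two. The next statement turns the observation of \cite{Peleg} into a bound for the joint decoder.

\begin{proposition}\label{pr:gec}
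Take a GEC with an aperiodic state chain, crossover probabilities $0<p_G\le p_B\le1/2$, and average crossover probability $\bar p$. For every $0<p_0<\bar p$ there is $\delta>0$ such that no interleaved ensemble of design rate at least $1-h_2(p_0)-\delta$ decodes on both the GEC and $\mathrm{BSC}(p_0)$.
\end{proposition}

Whenever memory raises the capacity of the GEC above $1-h_2(\bar p)$, we may choose $p_0$ so that the two channels have equal capacity. By Theorem~\ref{th:sort}, sorted ensembles approach that capacity on both.

\begin{proof}
Let $x=\mathrm{BSC}(p_0)$, $C_0=1-H(x)$ and $\theta_0=1-2p_0$. Fix $q<1$ with $q\theta_0^2>(1-2\bar p)^2$. Suppose that the ensemble has $R\ge C_0-\delta$ and decodes on $x$. Primes will denote DE on the memoryless channel $x^{[q]}$. We first show that $z'_t$ stays weak.

Let $\Phi(p)$ be the entropy per bit of $\sigma_1^M$ given the graph, the syndrome and the outputs of $x^{[p]}$. Fano's inequality gives $\Phi(1)=o(1)$, while $\Phi(q)\ge R-qC_0-o(1)$. The quantity $-\Phi'(p)$ is the average information that one output of $x$ gives about its bit, conditionally on all the other data. It is nonincreasing in $p$, so
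\[
-\Phi'(q)\ge C_0-\frac{\delta}{1-q}-o(1).
\]
On a tree-like neighbourhood, the check messages entering a bit are functions of those other data. Conditioning only on them increases the information. By \eqref{eq:dual},
\[
C_0-\frac\delta{1-q}\le H(z_t')-H(z_t'\vc x)\le C_0-\gamma_1\theta_0^2\,m_1(z_t').
\]
Hence $m_1(z_t')\le\delta':=\delta/(\gamma_1\theta_0^2(1-q))$ for all $t$.

Write $a\succeq b$ if $a$ is \emph{less noisy} than $b$. This means that its output gives at least as much information about any variable jointly distributed with the input. Conditioning on the other observations shows that this order is preserved by mixtures, by $\vc$ and by $\cc$. It holds exactly when the difference of the two input--output mutual informations is concave in the input law \cite{vanDijk}. Differentiating twice gives the criterion
\begin{equation}
\E_a\frac{\theta^2}{1-\tau\theta^2}\ge\E_b\frac{\theta^2}{1-\tau\theta^2}\qquad\text{for all }0\le\tau<1.\label{eq:ln}
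\end{equation}
In particular $a\succeq b$ implies $m_1(a)\ge m_1(b)$.

On the GEC, the pair $(y_i,Z_i)$ amounts to an observation of the $i$-th noise bit through $z$. The reliability under $\Gamma(z)$ is the conditional mean of $1-2p_{s_0}$ given these observations for $i\ne0$. It is at most $1-2p_G<1$. By the Markov property and $1-H(z)\le m_1(z)$, the observations carry at most $I(s_0;s_{-r},s_r)+2r\,m_1(z)$ bits about $s_0$, for every $r$. So the reliability tends to $1-2\bar p$ in probability as $m_1(z)\to0$. By \eqref{eq:ln} and the choice of $q$, if $\delta$ is small enough then $m_1(z)\le\delta'$ implies $x^{[q]}\succeq\Gamma(z)$.

Now compare the two evolutions. If $b_t'\succeq b_t$, then $z_t'\succeq z_t$, so $m_1(z_t)\le\delta'$ and $x^{[q]}\succeq\Gamma(z_t)$. It follows that $a_t'\succeq a_t$ and $b_{t+1}'\succeq b_{t+1}$. By induction, $m_1(z_t)\le\delta'$ for all $t$. The entropy of a bit given all its messages is then $H(\Gamma(z_t)\vc z_t)\ge h_2(p_G)-\delta'$. This is positive for small $\delta$, so the ensemble does not decode on the GEC.
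\end{proof}

\section{Conclusions}

A sparse random graph laid over the chain of channel states is enough for sum-product decoding to reach the uniform-input information rate. Spatial coupling and separate component codes are not needed. What the designer must know depends on how the graph meets the chain. With a random interleaver, a bit is helped by neighbours decoded at other stages, and our check degrees follow the whole detector curve. If only the information rate is known, Theorem~\ref{th:price} gives the exact loss. When neighbours on the chain share their degree, the detector terms telescope and the loss disappears.

The results concern bit errors and coset codes. They do not treat the unscrambled linear codes studied on asymmetric channels in \cite{NS}. The converse restricts turbo receivers only, and its channels could be decoded beyond $R_*$ by Gaussian elimination. Two questions remain open here. Polynomial degrees suffice for a fixed memoryless symmetric channel \cite[Theorem~3]{KU}, and we do not know whether they suffice for a fixed GEC. For two-state channels, Proposition~\ref{pr:gec} shows that the price of random interleaving is positive for LDPC ensembles, but does not determine it.

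\end{document}
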